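# Monotone Ky Fan inequalities and differentiated oligopolies via best replies with harmonic memory

Claude

*Autonomous unpublished manuscript*

**Abstract** The process in which the players reply optimally to a weighted mean of the past actions is analysed for continuous Ky Fan inequalities over compact convex subsets of $\mathbb R^n$. If the weights are inversely proportional to age, then the means approach the solutions of every monotone problem along a set of iterations of density one. No smoothness, strict convexity, regularization or stepsize is involved. The nonincreasing weights with this property are characterized, vanishing errors in the replies being allowed. Among the powers of age only the exponent $-1$ qualifies. The whole sequence converges for smooth strongly monotone problems and, with no monotonicity, for oligopolies whose reaction functions satisfy the Gale-Nikaido condition.

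**Keywords** Oligopoly · Ky Fan inequalities · monotone game · fictitious play · harmonic means

## 1 Introduction

Since Cournot, market equilibria have been explained as the outcome of repeated best replies. In fictitious play the replies are made to the arithmetic mean of the past actions. This process converges in finite zero-sum games (Robinson, 1951), in finite games with identical interests (Monderer and Shapley, 1996) and in some oligopolies with decreasing reaction functions (Thorlund-Petersen, 1990). Relaxation algorithms and descent methods for gap functions rest on the same move from the current point towards its best reply (see, for instance, Bigi et al (2009); Uryas'ev and Rubinstein (1994)).

The two classical conditions for a unique equilibrium are the strict monotonicity of Rosen (1965) and the positivity of the principal minors of Gale and Nikaido (1965). Neither of them makes that move safe. Bigi and Passacantando (2017) solve differentiated oligopolies with concave costs by descent along regularized best replies, but they need a c-monotonicity assumption that is more demanding than strong monotonicity of the marginal losses. Ghosh (2026) has shown that continuous best reply dynamics can have an attracting cycle in a smooth strongly monotone game with three players. Under the Gale-Nikaido condition the equilibrium can even be unstable (see Section 4.2).

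The available remedies ask for more than replies to observed means. Monotone problems can be solved by regularized replies together with an extragradient step or a correction (see, for instance, Flåm and Antipin (1997); arXiv:2612.21003). Replies to calibrated forecasts are close to equilibrium most of the time in any finite game, but the forecasts are built by solving fixed point problems (Foster and Hart, 2018; Kakade and Foster, 2008). Recent results on the Frank-Wolfe iteration for variational inequalities concern losses that are affine in the reply (see Harks (2026) and the references therein).

This paper shows that it is enough to change the way the past is remembered. If $y^k$ denotes a best reply to $x^k$, the rule is

$$
x^k=\frac{y^{k-1}+\frac12\,y^{k-2}+\dots+\frac1k\,y^0}{1+\frac12+\dots+\frac1k}. \tag{1}
$$

It has no parameters, and each player needs only its own best replies and the past actions of the others. It seems to be the first averaging rule that is proved to approach the equilibria of all continuous monotone games on compact convex sets. The convergence holds along a set of iterations of density one and is logarithmically slow. Hence, (1) is meant as an adjustment process rather than as a fast solver.

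Section 2 introduces the markets and the Ky Fan inequalities. Section 3 describes the algorithm for general weights and proves the inequality on which the analysis rests. Convergence is then deduced for monotone problems and established also for two nonmonotone classes, and the conditions on the weights are shown to be necessary. Section 4 applies the results to oligopolies.

## 2 Oligopoly models and Ky Fan inequalities

Let $C\subseteq\mathbb R^n$ be a nonempty compact convex set with diameter $D$, and let $f:C\times C\to\mathbb R$ be continuous with $f(x,x)=0$ for all $x\in C$. The problem is

$$
\text{find } x^*\in C \text{ s.t. } f(x^*,y)\ge0,\quad\forall y\in C. \tag{KFI}
$$

A best reply to $x$ is any minimizer of $f(x,\cdot)$ over $C$. The gap function

$$
\varphi(x)=-\min\{f(x,y):y\in C\}
$$

is continuous and nonnegative, and its zeros form the solution set $S$. A game with profits $f_i$ corresponds to the Nikaido-Isoda bifunction $f(x,y)=\sum_i[f_i(x)-f_i(y_i,x_{-i})]$. In this case a best reply collects those of the single players and $S$ is the set of Nash equilibria.

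The problem is called *monotone* if the following property holds, where $\operatorname{ri}C$ is the relative interior of $C$.

- **(M)** There exists $F:\operatorname{ri}C\to\mathbb R^n$ such that any $x,x'\in\operatorname{ri}C$ and $y\in C$ satisfy
$$
\langle F(x)-F(x'),x-x'\rangle\ge0,\qquad f(x,y)\ge\langle F(x),y-x\rangle .
$$

Suppose the functions $f(x,\cdot)$ are convex. Then (M) holds if $F(x)=\nabla_yf(x,x)$ exists and is monotone, which is the usual definition of a monotone game. It holds also if $f(x,y)+f(y,x)\le0$ on $C\times C$, taking any subgradient of $f(x,\cdot)$ at $x$ as $F(x)$.

The reference market has $n$ firms. Firm $i$ supplies $x_i\in[0,T_i]$ at the concave cost $\ell_ix_i+q_ix_i^2$, with $q_i\le0$, and sells at the price $m_i-\sum_jd_{ij}x_j$, with $d_{ii}+q_i>0$. Let $A$ be the matrix with $A_{ii}=2(d_{ii}+q_i)$ and $A_{ij}=d_{ij}$ for $j\ne i$. Then $\nabla_yf(x,x)=Ax+\ell-m$, and the unique best reply $R(x)$ is given by

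$$
R_i(x)=\min\{T_i,\max\{0,r_i(x)\}\} \tag{2}
$$

for the reaction functions $r_i(x)=(m_i-\ell_i-\sum_{j\ne i}d_{ij}x_j)/A_{ii}$. The model of Bigi and Passacantando (2017) is the case $d_{ij}=d_i$ for all $j$. Economies of scale lower the diagonal of $A$, so that monotonicity may fail even if each price depends mostly on the firm's own supply.

## 3 A general best reply algorithm for Ky Fan inequalities

Fix weights $w_1\ge w_2\ge\dots\ge0$ with $w_1>0$ and set $W_k=w_1+\dots+w_k$.

---

**Best reply algorithm**

**Step 0.** Choose $x^0\in C$ and tolerances $\varepsilon_k\ge0$ with $\varepsilon_k\to0$. Set $k=0$.

**Step 1.** Choose any $y^k\in C$ such that $f(x^k,y^k)\le-\varphi(x^k)+\varepsilon_k$.

**Step 2.** Set $k=k+1$, $\ x^k=W_k^{-1}\sum_{j=1}^kw_j\,y^{k-j}$ and go to Step 1.

---

Any pair of sequences produced in this way is called a run, and the replies are called exact if $\varepsilon_k=0$. The algorithm is a mean value iteration in the sense of Mann (1953), based on Nörlund means (Hardy, 1949). Vanishing tolerances are allowed as in Leslie and Collins (2006). Constant weights give fictitious play, while the *harmonic weights* $w_j=1/j$ give (1).

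The relevant properties of the weights are the following.

- **(W1)** $W_k\to+\infty$.
- **(W2)** $kw_k/W_k\to0$.

Together they are equivalent to

$$
\eta_N:=W_N^{-1}\max\{jw_j:j\le N\}\to0 .
$$

The weights $w_j=j^{-a}$ satisfy both of them only for $a=1$. Setting $H_N=1+\frac12+\dots+\frac1N$, any weights satisfy $\eta_N\ge1/H_N$, and equality holds for the harmonic ones.

**Definition 1** A vector $\pi$ is an *$\eta$-profile of length $N$* if $\pi_1\ge\dots\ge\pi_N\ge0$, $\sum_j\pi_j=1$ and $j\pi_j\le\eta$ for all $j$.

Setting $\pi_j=0$ for $j>N$ and $\nu_l=l(\pi_l-\pi_{l+1})$, any profile is a mixture of uniform distributions:

$$
0\le\nu_l\le\eta,\qquad \sum_l\nu_l=1,\qquad \pi_j=\sum_{l\ge j}\nu_l/l. \tag{3}
$$

The main tool is the next inequality, which holds for arbitrary sequences. For linear $F$ it is closely related to the classical bound on sine series with decreasing coefficients. Testing a monotone map against Fourier multipliers is an idea of Zames and Falb (1968). The passage from $1/G$ to $|G|^{-2}$ in the proof is a discrete analogue of a property of Wiener-Hopf factors (Kwaśnicki, 2011; Rogers, 1983).

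**Lemma 1** *Suppose $0\in C$ and $F:C\to\mathbb R^n$ is monotone and Lipschitz with modulus $L$, with $F(0)=0$. Let $\pi$ be an $\eta$-profile, let $\{y^k\}_{k\in\mathbb Z}\subseteq C$ have finitely many nonzero terms and set $x^k=\sum_j\pi_jy^{k-j}$. Then*

$$
\sum_{k\in\mathbb Z}\langle F(x^k),x^k-y^k\rangle\le34\,\eta L\sum_{k\in\mathbb Z}\|y^k\|^2 .
$$

*Proof* Write $\hat y(\omega)=\sum_ky^ke^{-\mathrm ik\omega}$ and $\|y\|_2^2=\sum_k\|y^k\|^2$. For $0<|\omega|\le\pi$ set $\lambda=e^{\mathrm i\omega}-1$ and $r=|\lambda|$, so that

$$
\operatorname{Re}\lambda=-r^2/2,\qquad|\lambda+a|^2=a^2+(1-a)r^2\quad\text{for } a\in\mathbb R. \tag{4}
$$

*Replacing uniform by geometric weights.* Set $a_l=1/(2l)$ and

$$
U_l=\frac1l\sum_{j=1}^le^{-\mathrm ij\omega},\qquad G_l=\sum_{j\ge1}a_l(1-a_l)^{j-1}e^{-\mathrm ij\omega}=\frac{a_l}{\lambda+a_l}.
$$

Let $U=\sum_l\nu_lU_l$ and $G=\sum_l\nu_lG_l$. By (3), $\hat x=U\hat y$. Define the sequence $u$ by $\hat u=G\hat y$ and notice that $u^k\in C$. The definitions and (4) give

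$$
|U_l-1|\le lr,\qquad|U_l|\le\frac2{lr},\qquad|G_l-1|\le2lr,\qquad|G_l|\le\frac{\sqrt2\,a_l}{r}\le\frac1{lr}.
$$

With $s=\lfloor1/r\rfloor$, summation by parts provides

$$
\sum_l\nu_l\min\Big\{lr,\frac1{lr}\Big\}\le r\sum_{l\le s}(2l-1)\pi_l+\frac{\pi_{s+1}}r\le3\eta .
$$

Therefore, setting $\bar a=\sum_l\nu_la_l=\pi_1/2\le\eta/2$,

$$
|U-G|\le9\eta,\qquad|\operatorname{Im}G|\le6\eta,\qquad|G|^2\le2\bar a^2/r^2. \tag{5}
$$

*Admissible functions.* Call $\Phi(\omega)=\kappa_0+\sum_{j\ge1}\kappa_j(1-\cos j\omega)$ admissible if the $\kappa_j$ are nonnegative and summable. For square summable sequences, Parseval's identity reads

$$
\Phi[v,u]:=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi\,\operatorname{Re}\langle\hat v,\hat u\rangle\,d\omega=\kappa_0\sum_k\langle v^k,u^k\rangle+\frac12\sum_{j\ge1}\kappa_j\sum_k\langle v^k-v^{k-j},u^k-u^{k-j}\rangle .
$$

Hence, the sequence $v^k=F(u^k)$ satisfies

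$$
\Phi[v,u]\ge0,\qquad\Phi[v,v]\le L^2\,\Phi[u,u] \tag{6}
$$

for any admissible $\Phi$. The function $r^2=2(1-\cos\omega)$ is admissible. Given $\beta\in(0,1)$ and $\tilde\beta=\beta^2/(1-\beta)$, so is

$$
\operatorname{Re}\frac\lambda{\lambda+\beta}=\sum_{j\ge1}\beta(1-\beta)^{j-1}(1-\cos j\omega)=\frac{1-\beta/2}{1-\beta}\cdot\frac{r^2}{r^2+\tilde\beta}. \tag{7}
$$

*The structure of $1/G$.* As a rational function of $\lambda$, $G$ has simple poles $-\alpha_1,\dots,-\alpha_h$ in $[-1/2,0)$ with positive residues. Thus, it has a zero between any two consecutive poles, and

$$
\frac1G=\frac{Q(\lambda)}{\bar a},\qquad Q(z)=\frac{\prod_{i\le h}(z+\alpha_i)}{\prod_{i<h}(z+\beta_i)},\qquad0<\alpha_1<\beta_1<\dots<\beta_{h-1}<\alpha_h .
$$

The interlacing makes all the residues of $Q$ negative, so that

$$
Q(z)=Q(0)+z+\sum_{i<h}c_i\,\frac z{z+\beta_i}\qquad\text{with }c_i>0. \tag{8}
$$

By (4), $\Psi:=|G|^{-2}$ is a positive multiple of $\prod_i(r^2+\tilde\alpha_i)/\prod_i(r^2+\tilde\beta_i)$. The map $\beta\mapsto\tilde\beta$ is increasing and preserves the interlacing. Therefore, $\Psi$ has an expansion of the form (8) in the variable $z=r^2$, and (7) shows that $\Psi$ is admissible.

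Since $G=1$ at $\lambda=0$, formula (8) gives also $1/G-1=\Phi+\Theta$, where

$$
\Phi=\frac1{\bar a}\sum_{i<h}c_i\operatorname{Re}\frac\lambda{\lambda+\beta_i},\qquad\Theta=-\frac{r^2}{2\bar a}-\mathrm i\,\frac{\operatorname{Im}G}{|G|^2}.
$$

Here $\Phi$ is admissible, while (5) implies $|\Theta|\le(\bar a+6\eta)\Psi\le7\eta\Psi$.

*Conclusion.* As $\hat y-\hat u=(\Phi+\Theta)\hat u$, the Cauchy-Schwarz inequality and (6) yield

$$
\sum_k\langle v^k,u^k-y^k\rangle\le-\Phi[v,u]+7\eta\,\Psi[v,v]^{1/2}\Psi[u,u]^{1/2}\le7\eta L\,\Psi[u,u]=7\eta L\|y\|_2^2 .
$$

Replacing $u$ by $x$ changes the left-hand side by at most $L\|x-u\|_2(\|x-y\|_2+\|u\|_2)$. By (5) and $|U|,|G|\le1$, this does not exceed $27\eta L\|y\|_2^2$. $\square$

**Lemma 2** *Suppose $F:C\to\mathbb R^n$ is monotone and Lipschitz with modulus $L$, and set $B=\min_C\|F\|$. Let $\pi$ be an $\eta$-profile of length $N$ and $\Pi_k=\sum_{j>k}\pi_j$. If $y^k\in C$ and $x^k\in\sum_{j\le k}\pi_jy^{k-j}+\Pi_kC$ for $0\le k<N$, then*

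$$
\Big\|\frac1N\sum_{k<N}(x^k-y^k)\Big\|\le2\eta D,\qquad\frac1N\sum_{k<N}\langle F(x^k),x^k-y^k\rangle\le\eta\,(36LD^2+2BD).
$$

*Proof* After a translation, $0\in C$ and $\|F(0)\|=B$. Extend $y$ by zero to $\mathbb Z$ and set $\tilde x^k=\sum_j\pi_jy^{k-j}$. Then, with $k$ ranging over $0,\dots,N-1$,

$$
\|x^k-\tilde x^k\|\le D\,\Pi_k,\qquad\sum_k(y^k-\tilde x^k)=\sum_k\Pi_{N-1-k}\,y^k,\qquad\sum_k\Pi_k=\sum_jj\pi_j\le N\eta,
$$

and the first inequality follows.

Apply Lemma 1 to $F_0=F-F(0)$. The terms with $k\notin[0,N)$ equal $\langle F_0(\tilde x^k),\tilde x^k\rangle\ge0$ and can be dropped. Replacing $\tilde x^k$ by $x^k$ changes each of the others by at most $2LD^2\Pi_k$. Hence, $\sum_{k<N}\langle F_0(x^k),x^k-y^k\rangle\le36\eta LD^2N$. The contribution of $F(0)$ is bounded through the first inequality. $\square$

### 3.1 Monotone problems

**Theorem 1** *Suppose (W1), (W2) and (M) hold. Then, any run has the following properties:*

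*a) $N^{-1}\sum_{k<N}\varphi(x^k)\to0$;*

*b) $S\neq\emptyset$ and $\operatorname{dist}(x^k,S)\to0$ along a set of indices of density one;*

*c) the distance of $N^{-1}\sum_{k<N}y^k$ from the convex hull of $S$ tends to zero;*

*d) if $F$ is Lipschitz with modulus $L$ and $B=\inf\|F\|$, then any $N\ge1$ satisfies*

$$
\frac1N\sum_{k<N}\varphi(x^k)\le\eta_N\,(36LD^2+2BD)+\frac1N\sum_{k<N}\varepsilon_k .
$$

*Proof*

d) The map $F$ and the inequalities in (M) extend to $C$ by continuity. Step 1 guarantees

$$
\varphi(x^k)\le\langle F(x^k),x^k-y^k\rangle+\varepsilon_k. \tag{9}
$$

The numbers $\pi_j=w_j/W_N$, $j\le N$, form an $\eta_N$-profile, and $x^k=\sum_{j\le k}\pi_jy^{k-j}+\Pi_kx^k$ for $k<N$. Thus, Lemma 2 applies.

a) Working in the affine hull of $C$ and projecting $F$ accordingly, $C$ can be supposed to have interior points. A monotone map on an open set is locally bounded and continuous almost everywhere (see Alberti and Ambrosio (1999)). Take a smooth probability density $\rho$ with compact support in the interior of $C$. For $\sigma\in(0,1)$ and $x\in C$ set

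$$
F_\sigma(x)=(1-\sigma)\int F((1-\sigma)x+\sigma u)\,\rho(u)\,du .
$$

The arguments of $F$ lie in a compact subset of the interior of $C$. Hence, $F_\sigma$ is well defined and monotone, and it is Lipschitz as a convolution with a smooth function. Moreover, (M) gives

$$
\langle F_\sigma(x),y-x\rangle\le\int f\big((1-\sigma)x+\sigma u,(1-\sigma)y+\sigma u\big)\rho(u)\,du\le f(x,y)+\delta_\sigma
$$

on $C\times C$, where $\delta_\sigma\to0$ as $\sigma\to0$ by uniform continuity. The argument of d) with $F_\sigma$ shows that the upper limit of the means in a) is at most $\delta_\sigma$, and $\sigma$ is arbitrary.

b) A bounded nonnegative sequence whose arithmetic means vanish tends to zero along a set of density one. The claim follows from a), the continuity of $\varphi$ and the compactness of $C$.

c) By b), the arithmetic means of the $x^k$ approach the convex hull of $S$. By Lemma 2, they differ from those of the $y^k$ by at most $2\eta_ND$. $\square$

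In particular, the arithmetic means of the actions converge to the equilibrium whenever it is unique. For the rule (1) with exact replies, the bound in d) is at most $(36LD^2+2BD)/\ln(N+1)$ in any dimension.

Since the algorithm uses only best replies, the convergence extends to games that become monotone after multiplying the profits by positive constants, and these constants need not be known. The players may also use different weights $1/(j+a_i)$ with $a_i\ge0$. Indeed, this changes the means (1) by $O(1/\ln k)$, which the tolerances absorb.

### 3.2 Strongly monotone problems

Convergence of the whole sequence is obtained by splitting the memory into a short and a long part, at every possible length. Given $N\ge3$, set $K=\lfloor N/3\rfloor$ and $\eta=\eta_K$, and consider the $\eta$-profile $\pi_j=w_j/W_K$ of length $K$. For $K\le k\le N$ set

$$
\bar y^k_l=\frac1l\sum_{j=1}^ly^{k-j}\quad(1\le l\le K),\qquad t_l=\sum_{i\le l}\nu_i,\quad Z^k_l=\sum_{i>l}\nu_i\,\bar y^k_i\quad(0\le l\le K).
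$$

Notice that $Z_l^k\in(1-t_l)C$, $\,t_l=\sum_{j\le l}(\pi_j-\pi_{l+1})$ and $t_K=1$. As $N\le5K$, the ages larger than $K$ have total weight at most $4Kw_K/W_K\le4\eta$ in $x^k$. Therefore, (3) gives

$$
\Big\|x^k-\sum_{j\le l}(\pi_j-\pi_{l+1})\,y^{k-j}-Z^k_l\Big\|\le4\eta D. \tag{10}
$$

Moreover, $\|\bar y_i^{k+1}-\bar y_i^k\|\le D/i$ implies

$$
\|Z^k_l-Z^{k'}_l\|\le D\,\pi_{l+1}|k-k'|\le\eta D\,\frac{|k-k'|}{l+1}\qquad\text{for }K\le k,k'\le N. \tag{11}
$$

**Theorem 2** *Suppose (W1) and (W2) hold. Suppose there exist $\chi>0$ and a Lipschitz strongly monotone map $F:C\to\mathbb R^n$ such that*

$$
0\le f(x,y)-\langle F(x),y-x\rangle\le\chi\,\|y-x\|^2/2,\qquad\forall x,y\in C.
$$

*Then, (KFI) has a unique solution $x^*$ and any run satisfies $x^k\to x^*$.*

*Proof* Let $L$ and $\mu$ be the moduli of Lipschitz continuity and strong monotonicity. Let $x^*$ solve the variational inequality given by $F$ and $C$, so that $x^*\in S$. The function

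$$
V(x)=\langle F(x^*),x-x^*\rangle+\mu\|x-x^*\|^2/2
$$

is convex and Lipschitz on $C$, and both of its terms are nonnegative there. Set $c=\min\{1,\mu/\chi\}$. Any $x,z\in C$ satisfy

$$
\varphi(x)\ge cV(x),\qquad\langle F(x),x-z\rangle\ge V(x)-(L/\mu)^2V(z). \tag{12}
$$

The first inequality follows by evaluating $f(x,\cdot)$ at $x+c(x^*-x)$, and it proves uniqueness. The second follows from

$$
\langle F(x)-F(x^*),x-z\rangle\ge\mu\|x-x^*\|^2-L\|x-x^*\|\|z-x^*\|\ge\frac\mu2\|x-x^*\|^2-\frac{L^2}{2\mu}\|z-x^*\|^2 .
$$

Fix $N$ and set $\delta=\eta+\max\{\varepsilon_k:K\le k\le N\}$. The constants implied by $O(\cdot)$ below depend only on the problem. Take any $l\le K$ with $t:=t_l>0$ and write $Z^N_l=(1-t)z_l$ with $z_l\in C$. For $N-l\le k<N$ set

$$
\xi^k=t^{-1}\sum_{j\le l}(\pi_j-\pi_{l+1})\,y^{k-j},\qquad u^k=t\,\xi^k+(1-t)z_l,
$$

and let $\operatorname{av}$ denote the arithmetic mean over these $l$ indices. By (10) and (11), $\|u^k-x^k\|\le5\eta D$. Hence, (9) and (12) give

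$$
cV(u^k)\le\langle F(u^k),u^k-y^k\rangle+O(\delta). \tag{13}
$$

The weights in $\xi^k$ form an $(\eta/t)$-profile of length $l$. Lemma 2, applied to the monotone map $\xi\mapsto F(t\xi+(1-t)z_l)$, provides

$$
t\operatorname{av}\langle F(u^k),\xi^k-y^k\rangle\le O(\eta),\qquad\|\operatorname{av}u^k-v_l\|\le2\eta D, \tag{14}
$$

where $v_l=t\,\bar y^N_l+(1-t)z_l$. Multiply (13) by $t$, take the mean and use the identity

$$
t(u^k-y^k)=t(\xi^k-y^k)-(1-t)(u^k-z_l).
$$

Setting $E_l=(1-t_l)V(z_l)$, inequalities (12) and (14) yield

$$
(tc+1-t)\operatorname{av}V(u^k)\le(L/\mu)^2E_l+O(\delta).
$$

Since $tc+1-t\ge c$ and $V$ is convex, some $\Gamma>0$ depending only on the problem satisfies

$$
V(v_l)\le\Gamma\,(E_l+\delta). \tag{15}
$$

Now, suppose $t_{l-1}>0$ and set $\theta=\nu_l/t_l=1-t_{l-1}/t_l$. Then

$$
Z^N_{l-1}=(1-\theta)Z^N_l+\theta v_l,\qquad1-t_{l-1}=(1-\theta)(1-t_l)+\theta,
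$$

so that convexity gives $E_{l-1}\le(1-\theta)E_l+\theta V(v_l)$. Together with (15), this implies

$$
E_{l-1}+\delta\le(1+\Gamma\theta)(E_l+\delta)\le(t_l/t_{l-1})^\Gamma(E_l+\delta).
$$

As $E_K=0$, induction shows $V(v_l)\le\Gamma\delta\,t_l^{-\Gamma}$ whenever $t_l>0$.

Given $s\in(0,1)$, take the first $l$ with $t_l\ge s$, so that $t_l\le s+\eta$. By (10), $\|x^N-v_l\|\le(s+5\eta)D$. Hence, $V(x^N)\le\Gamma\delta s^{-\Gamma}+O(s+\eta)$. Letting first $N\to\infty$ and then $s\to0$ completes the proof. $\square$

If $f$ is twice continuously differentiable and convex in $y$, the theorem asks only for strong monotonicity of $\nabla_yf(x,x)$. For such bifunctions this is a consequence of the c-monotonicity assumption of the gap algorithm of Bigi and Passacantando (2017) (see the proof of their Theorem 4).

### 3.3 Nonmonotone problems

The same splitting works under a condition on the best replies alone, which requires no monotonicity.

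- **(R)** Any $x\in C$ has a unique best reply $R(x)$, and for any $s\in(0,1)$ there exists $\Lambda\ge1$ such that
$$
\|R(x)-R(x')\|\le\Lambda\,\|(x-tR(x))-(x'-tR(x'))\|,\qquad\forall x,x'\in C,\ t\in[0,s]. \tag{16}
$$

For instance, (R) holds if $R$ is the restriction of a bounded continuously differentiable map on $\mathbb R^n$ whose Jacobians have no real eigenvalue larger than 1. Indeed, for $t\in[0,1)$ the map $x\mapsto x-tR(x)$ is then a proper local diffeomorphism of $\mathbb R^n$. It is injective by Hadamard's theorem, and compactness gives (16). Notice that the nonreal eigenvalues are not restricted at all.

**Theorem 3** *Suppose (W1), (W2) and (R) hold. Then, any run satisfies $\|x^k-R(x^k)\|\to0$, and all the cluster points of $\{x^k\}$ and $\{y^k\}$ solve (KFI). If (16) holds for $s=1$ and the replies are exact, then*

$$
\|x^N-R(x^N)\|\le5De^{2\Lambda}\,\eta_{\lfloor N/3\rfloor},\qquad\forall N\ge3 .
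$$

*Proof* Fix $s$ and $\Lambda$ satisfying (16), and keep the notation of (10) and (11). Uniqueness of the best replies, continuity and compactness imply that

$$
\delta:=\max\{\|y^k-R(x^k)\|:K\le k\le N\}\to0\qquad\text{as } N\to\infty.
$$

Set $J_0=5\eta D+2\delta$ and, for $1\le l\le K$,

$$
\omega_l=\max\{\|y^k-y^{k-l}\|:K+2l\le k\le N\},\qquad J_l=J_0+\sum_{j\le l}\pi_j\omega_j .
$$

Let $l^*$ be the first index with $t_{l^*}\ge s$. Take $1\le l\le l^*$ and $h=\lfloor l/2\rfloor$, so that $t_h<s$. Any index $k\in[K+l,N]$ satisfies $k\ge K+2j$ for all $j\le h$. Therefore, (10) gives

$$
\|x^k-t_hy^k-Z^k_h\|\le4\eta D+\sum_{j\le h}\pi_j\omega_j .
$$

If $k\ge K+2l$, this applies to both $k$ and $k-l$, while (11) gives $\|Z^k_h-Z^{k-l}_h\|\le2\eta D$. Then, (16) with $t=t_h$ implies

$$
\omega_l\le2\delta+\Lambda\Big(10\eta D+2\delta+2\sum_{j\le h}\pi_j\omega_j\Big)\le2\Lambda J_{l-1}.
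$$

Thus, $J_l\le(1+2\Lambda\pi_l)J_{l-1}$ and hence $J_{l^*}\le e^{2\Lambda}J_0$. Finally, (10) with $k=N$ and $l=l^*$ provides

$$
\|x^N-y^N\|\le J_{l^*}+(1-t_{l^*})D\le e^{2\Lambda}(5\eta D+2\delta)+(1-s)D .
$$

The explicit bound is the case $s=1$, $\delta=0$. In general, let first $N\to\infty$ and then $s\to1$. The claim on the cluster points follows since $R$ is continuous and its fixed points solve (KFI). $\square$

The rule (1) works also in the presence of a potential. The proof adapts the argument of Monderer and Shapley (1996).

**Theorem 4** *Suppose $f(x,y)=\psi(y)-\psi(x)+\langle\nabla P(x),y-x\rangle$, where $\psi$ is continuous and strongly convex and $\nabla P$ is Lipschitz on $C$. Then, any run with harmonic weights and exact replies satisfies a), b) and c) of Theorem 1.*

*Proof* Let $\tau$ and $L$ be the two moduli. Given $k\ge1$, set for $j=1,\dots,k$

$$
c_j=\frac1{jH_k}-\frac1{(j+1)H_{k+1}}\ge\frac1{(k+1)\,jH_k},\qquad\Delta_j=f(x^k,y^{k-j})-f(x^k,y^k)\ge\frac\tau2\|y^k-y^{k-j}\|^2 .
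$$

Then $\sum_jc_j=1/H_{k+1}$ and $x^{k+1}-x^k=\sum_jc_j(y^k-y^{k-j})$. Hence, the bounded sequence $E_k=P(x^k)+H_k^{-1}\sum_{j\le k}\psi(y^{k-j})/j$ satisfies

$$
E_{k+1}-E_k\le-\sum_jc_j\Delta_j+\frac L2\|x^{k+1}-x^k\|^2\le-\Big(1-\frac L{\tau H_{k+1}}\Big)\sum_jc_j\Delta_j .
$$

The convexity of $f(x^k,\cdot)$ gives $\sum_j\Delta_j/(jH_k)\ge\varphi(x^k)$. Therefore, $\sum_k\varphi(x^k)/(k+1)$ is finite and Kronecker's lemma yields a). Properties b) and c) follow as in Theorem 1. $\square$

### 3.4 Necessity of the assumptions

The next result shows that (W1) and (W2) characterize the weights for which Theorem 1 a) holds for all runs on all monotone problems. It shows also that, when vanishing errors are allowed, the exceptional iterations in Theorem 1 b) cannot be avoided.

**Theorem 5** *In each of the following cases there exist a monotone problem on the unit disc, with $f(x,\cdot)$ convex and $S=\{0\}$, and a run with the stated behaviour.*

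*a) If (W1) or (W2) fails, then $N^{-1}\sum_{k<N}\varphi(x^k)$ does not tend to zero.*

*b) If $w_j=j^{-a}$ with $a\ge0$ and $a\ne1$, then $\|x^k\|$ has a positive limit. In addition, $f$ is as in Theorem 2 and the replies are exact for all large $k$.*

*c) If the weights are harmonic, then $x^k$ does not tend to zero.*

*Proof* Identify $\mathbb R^2$ with $\mathbb C$. Given $\mu\ge0$ and a continuous function $g$ with $g(0)=0$ and $g>0$ on $(0,1]$, set

$$
F(x)=(\mu-\mathrm i)x,\qquad f(x,y)=\max\{\langle F(x),y-x\rangle,\,-g(|x|)\}. \tag{17}
$$

Then (M) holds, and $S=\{0\}$ since $f(x,\mathrm ix)<0$ for $x\ne0$. Consider any sequence $\{y^k\}$ in the disc with its means $x^k$, and set $b_k=\operatorname{Im}(\overline{x^k}y^k)$. Since

$$
\langle F(x^k),y^k-x^k\rangle=\mu\langle x^k,y^k-x^k\rangle-b_k\le2\mu-b_k
$$

and $f(x^k,\cdot)\ge-g(|x^k|)$, Step 1 is satisfied with

$$
\varepsilon_k=\max\{0,\ 2\mu+g(|x^k|)-b_k\}. \tag{18}
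$$

b) If the weights are summable, as happens for $a>1$, take $y^k=e^{\mathrm i\theta k}$. If $0\le a<1$, take $y^k=(k+1)^{\mathrm i\theta}$. Then $x^k/y^k\to\gamma(\theta)$, where respectively

$$
\gamma(\theta)=\frac{\sum_jw_je^{-\mathrm ij\theta}}{\sum_jw_j},\qquad\gamma(\theta)=(1-a)\int_0^1u^{-a}(1-u)^{\mathrm i\theta}du. \tag{19}
$$

In both cases $\operatorname{Im}\gamma$ is odd and not identically zero. In the first case this is due to $w_1>0$, in the second to $\operatorname{Im}\gamma'(0)<0$. Choose $\theta$ with $\beta:=-\operatorname{Im}\gamma(\theta)>0$, so that $b_k\to\beta$ and $|x^k|\to|\gamma(\theta)|>0$.

With $\mu=\beta/4$ and $g(\varrho)=\beta\varrho^2/4$, the tolerances (18) are eventually zero. Moreover, $F$ is strongly monotone and

$$
f(x,y)-\langle F(x),y-x\rangle\le\max\{0,\,L|x||y-x|-\beta|x|^2/4\}\le L^2|y-x|^2/\beta
$$

for $L=|\mu-\mathrm i|$. This proves b), and also a) when (W1) fails.

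For the other cases take $\mu=0$. It is enough to build a sequence $\{y^k\}$ with the stated behaviour and the following property:

$(*)$ $\ \liminf b_k>0$ along any subsequence on which $x^k$ stays away from zero.

Indeed, let $g_0(\varrho)$ be the lower limit of $b_k$ over the indices with $|x^k|\ge\varrho$, or $+\infty$ if they are finitely many. By $(*)$, $g_0$ is positive and nondecreasing for $\varrho>0$. The function $g(\varrho)=\int_0^{\varrho/2}\min\{1,g_0(u)\}\,du$ is continuous and satisfies $0<g(\varrho)\le g_0(\varrho/2)$ on $(0,1]$. The tolerances (18) then vanish along any subsequence on which $|x^k|$ converges. For a positive limit this is due to the definition of $g_0$, and for a zero limit to $|b_k|\le|x^k|$. Hence, $\varepsilon_k\to0$.

a) Suppose (W2) fails. There exist $\rho>0$ and increasing indices $k_m$ with $k_mw_{k_m}\ge\rho W_{k_m}$ and $k_{m+1}/k_m\to\infty$. Put $k_0=0$. For $\sqrt{k_{m-1}k_m}\le k<\sqrt{k_mk_{m+1}}$ set $\tau_k=k/k_m$ and $y^k=Y(\tau_k)$, where

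$$
Y(\tau)=\frac{\tau(1+\mathrm i\tau)}{(1+\tau)^3},\qquad\text{so that}\quad\operatorname{Im}\big(\overline{Y(\sigma)}Y(\tau)\big)=\frac{\sigma\tau(\tau-\sigma)}{(1+\sigma)^3(1+\tau)^3}.
$$

Notice that $|\ln\tau_k|$ is the distance of $\ln k$ from the set $\{\ln k_m:m\ge1\}$. Since the weights are nonincreasing, the oldest $h$ replies have total weight at most $h/k$ in $x^k$.

Suppose $|\ln\tau_k|\to\infty$ along a subsequence. For any $\sigma\in(0,1)$, the replies $y^h$ with $\sigma k\le h<k$ tend to zero uniformly. Hence, $x^k\to0$.

Suppose instead $\tau_k\to\tau\in(0,\infty)$ along a subsequence. The replies made before $\sqrt{k_{m-1}k_m}$ have vanishing total weight, and all the others give nonnegative contributions to $b_k$. Set $\sigma=\min\{\tau,1\}/4$. Since $W_k\le\max\{1,\tau_k\}W_{k_m}$, each age $j\in[\sigma k_m,2\sigma k_m]$ has weight at least $\rho/(k_m\max\{1,\tau_k\})$. For these ages $\operatorname{Im}(\overline{y^{k-j}}y^k)$ stays away from zero. Therefore, $\liminf b_k>0$.

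The two cases prove $(*)$. The second shows also that $|x^k|\ge b_k$ stays away from zero for $k_m\le k\le2k_m$ and large $m$. So does $\varphi(x^k)$, and a) follows.

c) If $|k-4^m|<4^m/2$ for some $m\ge1$, set $u_k=1-\ln(1+|k-4^m|)/\ln4^m$ and

$$
y^k=u_ke^{\mathrm iu_k}\ \text{ for }k\le4^m,\qquad y^k=\mathrm iu_k\ \text{ for }k>4^m .
$$

Otherwise, set $u_k=0$ and $y^k=0$. Write the ages as $j=k^v$. Under the harmonic weights, $v$ is asymptotically uniform on $[0,1]$.

Consider a subsequence with $u_k\to u$. If $v<1-u$, then $j$ is negligible with respect to the distance of $k$ from the powers of 4, and $y^{k-j}-y^k\to0$. If $1-u<v<1$, then $k-j=4^m-j(1+o(1))$ and $y^{k-j}\to(1-v)e^{\mathrm i(1-v)}$. Both limits are locally uniform in $v$, so that

$$
x^k=(1-u)\,y^k+\int_0^uve^{\mathrm iv}dv+o(1).
$$

If $u=0$, then $x^k\to0$. If $u>0$, then $b_k=u\int_0^uv\sin(\arg y^k-v)\,dv+o(1)$ has a positive lower limit. This proves $(*)$, while $x^{4^m}\to\int_0^1ve^{\mathrm iv}dv\ne0$. $\square$

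The order $1/\ln N$ in Theorem 1 d) is attained by the rule (1). In fact, take $\mu=0$ and $g(\varrho)=\varrho/2$ in (17) together with $y^k=\mathrm i^k$. Then $H_kx^k/y^k\to-\ln(1+\mathrm i)$, so that eventually the replies are exact and $\varphi(x^k)=|x^k|/2$.

## 4 Oligopolistic markets

### 4.1 Convergence to equilibrium

The first two statements below allow nonlinear demands and costs. For the reference market, the principal minors they mention have the same signs as those of $A$.

**Corollary 1** *Consider an oligopoly whose best replies are unique and have the form (2), where $r$ is continuously differentiable around the box $C$ with Jacobian $Jr$. Suppose the weights are harmonic.*

*a) If the principal minors of $I-Jr(x)$ are nonnegative for all $x\in C$, then the distances of $x^k$ and $y^k$ from the set of equilibria tend to zero.*

*b) If they are positive, then the equilibrium $x^*$ is unique, and exact replies give $\|x^k-x^*\|=O(1/\ln k)$.*

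*c) In the reference market with $d_{ij}=d_i$ for all $j$, any run with exact replies satisfies a), b) and c) of Theorem 1, whatever the number of firms and of equilibria.*

*Proof*

a) Given $s\in(0,1)$, the matrices $I-sJr=(1-s)I+s(I-Jr)$ have positive principal minors. A differentiable map $h$ on a box whose Jacobians have positive principal minors satisfies $\max_i(x_i-x_i')(h_i(x)-h_i(x'))>0$ for $x\ne x'$ (Gale and Nikaido, 1965; Moré and Rheinboldt, 1973). Let $\Delta$ denote the difference between the values at $x$ and $x'$. Then, some $c>0$ satisfies

$$
\max_i\ \Delta x_i\,(\Delta x_i-s\,\Delta r_i)\ge c\,\|\Delta x\|^2,\qquad\forall x,x'\in C .
$$

Otherwise, a limit of violating pairs would contradict the quoted result for $h(x)=x-sr(x)$ or for one of its linearizations.

For the maximizing index the two factors have the same sign. As $r$ is Lipschitz, both have modulus at least $c'\|\Delta x\|$ for some constant $c'>0$. By (2), $\Delta R_i$ lies between $0$ and $\Delta r_i$. Hence, $\Delta x_i-t\Delta R_i$ lies between the two factors for any $t\in[0,s]$, and

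$$
\|\Delta x-t\,\Delta R\|\ge c'\|\Delta x\|. \tag{20}
$$

Since $R$ is Lipschitz, (R) holds and Theorem 3 applies.

b) The same argument works for $s=1$. Inequality (20) with $t=1$ gives uniqueness and $c'\|x^k-x^*\|\le\|x^k-R(x^k)\|$.

c) Dividing the profit of firm $i$ by $d_i$ leaves the best replies unchanged, and the two gap functions bound each other up to constant factors. The new Nikaido-Isoda bifunction has the form required by Theorem 4 with

$$
P(x)=\sum_{i<j}x_ix_j,\qquad\psi(y)=\sum_i\big[(d_i+q_i)y_i^2+(\ell_i-m_i)y_i\big]/d_i. \qquad\square
$$

### 4.2 A market scenario

Consider an odd number $n\ge3$ of firms on a circle, each price being affected by the firm's own supply and by that of the next firm. Given $b\ge1$, take $T_i=1$ and

$$
d_{ii}=2b,\qquad d_{i,i+1}=b,\qquad q_i=\tfrac12-2b,\qquad\ell_i=4b,\qquad m_i=\ell_i+\tfrac{1+b}2,
$$

all the other $d_{ij}$ being zero. The costs are increasing and concave, and $r_i(x)=\frac12-b\,(x_{i+1}-\frac12)$. The proper principal minors of $A$ equal 1 and $\det A=1+b^n$. By Corollary 1, any run with harmonic weights converges to the unique equilibrium $x^*=(\frac12,\dots,\frac12)$.

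On the other hand, $A$ has the eigenvalues $1-be^{\pm\mathrm i\pi/n}$. If $b\cos(\pi/n)>1$, then no positive rescaling of the profits makes the game monotone, and $x^*$ is unstable for the continuous best reply dynamics.

Every other power $w_j=j^{-a}$, $a\ge0$, fails on one of these markets when vanishing errors are allowed. The function $\gamma$ in (19) is continuous, with $\gamma(0)=1$ and $\operatorname{Im}\gamma(\theta)<0$ for small $\theta>0$. For $a>1$ the last inequality holds because $j^{-a}$ is a mixture of geometric sequences, whose sine series are positive on $(0,\pi)$. Hence, for any large odd $n$ there exist $\theta$ and $b\ge1$ such that $1/\gamma(\theta)=be^{\mathrm i\pi/n}$.

Let $z^k$ be the corresponding sequence of complex replies in the proof of Theorem 5 b), and let $\zeta=-e^{\mathrm i\pi/n}$, so that $\zeta^n=1$. The supplies $y^k_i=\frac12+\frac14\operatorname{Re}(\zeta^iz^k)$ have the means

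$$
x^k_i=\tfrac12+\tfrac14\operatorname{Re}\big(\gamma(\theta)\,\zeta^iz^k\big)+o(1).
$$

Since $-b\zeta\gamma(\theta)=1$, it follows that $y^k-R(x^k)\to0$. Therefore, these sequences form a run, while $\|x^k-x^*\|\to|\gamma(\theta)|\sqrt{n/32}>0$.
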